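\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Sharp Version Age Bounds for Balanced Gossip Networks with Exchange Mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the version age of $n$ gossiping nodes that are updated uniformly by a source and move by exchanging positions at random. For the disconnected network of $n/2$ pairs in which any two positions exchange at rate $\lambda/f(n)$, Srivastava and Ulukus gave the bound $O(\min(f(n),\sqrt n))$ for $f(n)=O(n)$, and observed logarithmic scaling in simulations. We determine the age of this network up to an additive constant, for every even $n$ and every exchange rate. In normalized units, it is $\alpha^{-1}\ln(1+n\alpha/2)+O(1)$, where $\alpha>0$ solves $\alpha^2+(1+2\mu)\alpha=2\mu$ and $\mu=n/f(n)$. In particular, it is logarithmic if and only if $f(n)=O(n)$. We also treat every balanced network, in which each position sends and receives gossip at total rate $\lambda$, under every pattern of exchanges with normalized spectral gap $\mu>0$. The age of each position lies between $\ln(n+1)$ and $\alpha^{-1}(\ln(1+n\alpha)+O(1))$. Hence, when $n\mu\to\infty$, the disconnected network with full mobility is asymptotically the worst balanced network with its gap, including the leading constant. The lower bound rules out the constant scaling previously reported for fast mobility.
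\end{abstract}

\section{Introduction}
Fleets of drones and connected vehicles act on data that they relay to one another while moving. A device in such a fleet may have very few neighbors at any instant, and the communication graph may never be connected. Information still reaches everyone, because the neighbors keep changing. This paper asks how much movement is needed to keep the information fresh, and how much can be gained by moving faster.

Freshness is commonly measured by the age of information \cite{kaul,survey}. When the content at the source changes at discrete instants, it is natural to count missed changes instead of elapsed time. This leads to the version age \cite{yates,abolhassani,bastopcu}.

Yates \cite{yates} analyzed the version age of gossip with stochastic hybrid systems (SHS), and showed that it is logarithmic in the fully connected network. Rings and grids were treated in \cite{buyukates,grid}. Maranzatto and Michelen \cite{fpp} expressed the age in a fixed network through first passage percolation. The area is surveyed in \cite{kaswan}.

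Mobility has entered this literature in several forms. A mean field model with mobile nodes appears in \cite{chaintreau}. The closest work to ours is that of Srivastava and Ulukus \cite{SU}, who introduced exchange mobility and derived its SHS recursion. Their main application is a disconnected network of $n/2$ pairs in which any two positions exchange at rate $\lambda/f(n)$. For $f(n)=O(n)$, they gave the bound $O(\min(f(n),\sqrt n))$, while their simulations pointed to $O(\log n)$. Later papers consider other mechanisms. In \cite{varying,dynamic}, the whole topology switches according to a Markov chain, and in \cite{drone}, a drone serves fixed cells. Hasan and Arafa \cite{contact} obtain logarithmic and smaller ages under contact mobility, where a meeting transfers information and so acts as an extra gossip link. For exchange mobility they quote the bound of \cite{SU}, and we know of no improvement of it.

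In this work, we find the age of the disconnected network up to an additive constant, and show that this network is extremal in a large class. We assume throughout that the source updates all positions at equal rates. Ages are stated here in units of $\lambda_e/\lambda$, the ratio of the rates at which the source generates and sends updates. Let $\mu$ be the spectral gap of the exchange rates divided by $\lambda$, and let
\begin{align}\label{eq:alpha}
\alpha=\frac{\sqrt{(1+2\mu)^2+8\mu}-(1+2\mu)}{2}.
\end{align}
Theorem~\ref{thm:general} covers all networks in which each position sends and receives gossip at total rate $\lambda$, with any exchange rates such that $\mu>0$. It places the age of every position between $\ln(n+1)$ and $\alpha^{-1}(\ln(1+n\alpha)+O(1))$. Theorem~\ref{thm:pairs} shows that the age of the disconnected network with full mobility, where $\mu=n/f(n)$, is
\begin{align}
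\frac1\alpha\ln\Bigl(1+\frac{n\alpha}{2}\Bigr)+O(1),
\end{align}
uniformly in $n$ and $f(n)$. For example, at $f(n)=n$, the bound $O(\sqrt n)$ is replaced by $\frac{3+\sqrt{17}}{4}\ln n+O(1)$. The two theorems have the same leading term as $n\to\infty$ with $n\mu\to\infty$. The lower bound also shows that the estimate in \cite{SU} cannot hold when $f(n)=o(\log n)$.

Several ingredients come from elsewhere. The set-valued chain behind the recursion is Richardson's model with stirring, which is studied on $\mathbb Z^d$ in \cite{marchand}. Growth rates obtained by tracking pairs are familiar from epidemic models with partnerships \cite{kretzschmar,foxall}. We rely on the negative association of the exclusion process \cite{BBL}; see \cite{hermon} for an earlier use of negative correlation together with spectral estimates. Our look-ahead test functions are in the spirit of the perturbed test function method \cite{kushner}.

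\section{System Model}
We use the model of \cite{SU}. There are $n\ge2$ positions, forming a set $\mathcal N$, and each holds one node. All events are driven by independent Poisson processes. The source generates versions at rate $\lambda_e$, and sends its current version to each position at rate $\lambda/n$. Position $i$ sends its version to position $j\neq i$ at rate $\lambda_{ij}$, and the receiver keeps the newer of the two versions. The nodes in positions $i$ and $j$ trade places at rate $\lambda^m_{ij}=\lambda^m_{ji}\ge0$, carrying their versions with them.

Let $X_j(t)$ be the number of versions by which position $j$ trails the source. For nonempty $S\subseteq\mathcal N$, let $v_S=\lim_{t\to\infty}\E[\min_{j\in S}X_j(t)]$, and write $v_j=v_{\{j\}}$. At any time, the average age over nodes equals the average age over positions. Thus, bounds on all $v_j$ also bound the average age of a node.

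We put $a_{ij}=\lambda_{ij}/\lambda$ and $c_{ij}=\lambda^m_{ij}/\lambda$, with $a_{ii}=c_{ii}=0$. We call the network \emph{balanced} if
\begin{align}
\sum_j a_{ij}=\sum_j a_{ji}=1,\qquad i\in\mathcal N.
\end{align}
This includes every regular graph, connected or not, in which a node divides its rate $\lambda$ equally among its neighbors. It also includes directed networks such as the one-way ring. All networks below are balanced, except in Remark~\ref{rem:star}.

Next, let $\Delta$ be the Laplacian of the exchange rates, i.e., the symmetric matrix with $y^\top\Delta y=\sum_{i<j}c_{ij}(y_i-y_j)^2$. The \emph{gap} $\mu$ is its second smallest eigenvalue. It is positive exactly when the graph of possible exchanges is connected. In that case, the number $\alpha$ in \eqref{eq:alpha} lies in $(0,1)$ and satisfies
\begin{align}\label{eq:root}
\alpha=\frac{2\mu}{1+\alpha+2\mu},\qquad 1+\frac1{2\mu}\le\frac1\alpha\le1+\frac1\mu.
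\end{align}

Finally, \emph{full mobility} means here that $\lambda^m_{ij}=\lambda/f(n)$ for all $i\ne j$, which gives $\mu=n/f(n)$. In the \emph{disconnected network}, $n$ is even, the positions are split into pairs, and each position gossips only with its partner, at rate $\lambda$.

\section{SHS Characterization of the Network}
In this section, we turn the SHS recursion into identities for a Markov chain on sets. For $S\subseteq\mathcal N$ and $i\notin S$, define
\begin{align}
k(S)=|S|,\quad u_i(S)=\sum_{j\in S}a_{ij},\quad b(S)=\sum_{i\notin S}u_i(S).
\end{align}
We omit the argument when the set is clear. Balance gives $b=k-\sum_{i,j\in S}a_{ij}$, so that $0\le b\le k$. Moreover,
\begin{align}\label{eq:increment}
b(S\cup\{i\})-b(S)=\sum_{l\notin S}a_{li}-u_i(S).
\end{align}
The right side lies in $[-1,1]$ and does not increase as $S$ grows. Hence, $h=k+b$ is a submodular set function with increments in $[0,2]$, and $k\le h\le2k$.

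Let $G=G_g+G_m$ act on functions $W$ of nonempty sets by
\begin{align}
G_gW(S)&=\sum_{i\notin S}u_i\bigl(W(S\cup\{i\})-W(S)\bigr),\\
G_mW(S)&=\!\!\sum_{i\in S,\,j\notin S}\!\!c_{ij}\bigl(W(S\cup\{j\}\setminus\{i\})-W(S)\bigr).
\end{align}
With $w(S)=\lambda v_S/\lambda_e$, the recursion \cite[eq.~(6)]{SU} reads
\begin{align}\label{eq:shs}
\frac kn\,w-Gw=1.
\end{align}

Fix a position $j$, and let $S_t$ be the Markov chain with generator $G$ and $S_0=\{j\}$. Its size never decreases and grows by one at rate $b$. Let $\xi$ be an independent unit exponential variable, and define $\tau$ by $\int_0^\tau|S_t|\,dt=n\xi$. Thus, $\tau$ occurs at rate $|S_t|/n$, and $\E\tau\le n$. We write
\begin{align}
K=|S_\tau|,\qquad \langle W\rangle=\E\int_0^\tau W(S_t)\,dt.
\end{align}
Let $\tau_l$ be the smaller of $\tau$ and the first time that $|S_t|\ge l$, with $\tau_\infty=\tau$. For every $W$, we have
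\begin{align}
\E W(S_{\tau_l})-W(\{j\})&=\bigl\langle \one_{k<l}\,GW\bigr\rangle,\label{eq:dynkin}\\
\E W(S_\tau)&=\tfrac1n\langle kW\rangle.\label{eq:kill}
\end{align}
The first identity is Dynkin's formula. The second holds because, given the path, the density of $\tau$ at $t$ is $|S_t|/n$ times the probability that $\tau>t$. Together, they give
\begin{align}\label{eq:green}
\Bigl\langle\frac kn\,W-GW\Bigr\rangle=W(\{j\}).
\end{align}
We take $W=w$ in \eqref{eq:green}, and $W=1/k$ and $W=1$ in \eqref{eq:kill}, to get
\begin{align}\label{eq:age}
w(\{j\})=\langle1\rangle=\E\tau=n\,\E\frac1K,\qquad\langle k\rangle=n.
\end{align}
Finally, \eqref{eq:dynkin} with $l=\infty$ and $W=\sum_{q=1}^{k-1}g(q)$ gives, for any function $g$ on the positive integers,
\begin{align}\label{eq:levels}
\langle b\,g(k)\rangle=\E\sum_{q=1}^{K-1}g(q).
\end{align}
In particular, $\langle b/k^2\rangle\le\pi^2/6$.

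\section{A Toy Example}
Consider the disconnected network with $n=4$ and full mobility, so that $c_{ij}=\mu/4$. By symmetry, $w(S)$ depends only on $(k,b)$, and \eqref{eq:shs} becomes $w_{(4,0)}=1$ together with
\begin{align}
\tfrac74w_{(3,1)}&=1+w_{(4,0)},\\
\bigl(\tfrac52+\tfrac\mu2\bigr)w_{(2,2)}&=1+2w_{(3,1)}+\tfrac\mu2w_{(2,0)},\\
\bigl(\tfrac12+\mu\bigr)w_{(2,0)}&=1+\mu w_{(2,2)},\\
\tfrac54w_{(1,1)}&=1+w_{(2,0)}.
\end{align}
Solving these equations, we find
\begin{align}
v_j=\frac{\lambda_e}{\lambda}\cdot\frac{12(35+61\mu)}{35(5+11\mu)}.
\end{align}

The second factor falls from $12/5$ at $\mu=0$ to $732/385$ as $\mu\to\infty$, which is its value for the fully connected network on four nodes. An exchange creates no new copy of a version, so its benefit is limited. We also see that a set of type $(2,0)$ receives no gossip until an exchange breaks it up. A bound that uses only the worst set of each size misses the fact that many pairs in a large set are broken up in parallel. In the next section, we instead credit each set with the gossip that it is about to receive.

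\section{Balanced Network with Arbitrary Mobility}\label{sec:general}
In this section, the gossip rates are any balanced rates and the exchange rates are arbitrary. We start with the lower bound. By \eqref{eq:levels}, $b\le k$ and \eqref{eq:kill},
\begin{align}
\Prob(K>l)=\langle b\one_{k=l}\rangle\le\langle k\one_{k=l}\rangle=n\,\Prob(K=l).
\end{align}
Hence, $\Prob(K\ge l+1)\le\frac n{n+1}\Prob(K\ge l)$, and $K$ is stochastically dominated by a geometric variable with mean $n+1$. Then, \eqref{eq:age} gives
\begin{align}\label{eq:lower}
w(\{j\})\ge\sum_{l\ge1}\frac1l\Bigl(\frac n{n+1}\Bigr)^l=\ln(n+1).
\end{align}

We turn to the upper bound and assume $\mu>0$. First, we study the exchanges alone. Let $\pi_r$ be the random permutation of positions produced by exchanges at rates $c_{ij}$ during $[0,r]$. For a fixed set $T$, the process $\pi_rT$ has generator $G_m$, i.e., it is a symmetric exclusion process. Put $\eta_i=\one_{i\in\pi_rT}$ and $p_i=\E\eta_i$, so that $p=e^{-r\Delta}\one_T$.

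We use the following theorem of Borcea, Br\"and\'en and Liggett \cite[Sections 4 and 5]{BBL}. \emph{A symmetric exclusion process started from a deterministic set is negatively associated at every time: increasing functions of disjoint sets of coordinates have nonpositive covariance.}

Let $V=\sum_ip_i(1-p_i)=|T|-\|p\|^2$. For $i\ne j$, negative association gives $\E\eta_i\eta_j\le p_ip_j\le(p_i^2+p_j^2)/2$. Since $b(\pi_rT)=|T|-\sum_{i,j}a_{ij}\eta_i\eta_j$, balance and the definition of the gap give
\begin{align}\label{eq:mean}
\E b(\pi_rT)\ge V\ge|T|\Bigl(1-\frac{|T|}n\Bigr)(1-e^{-2\mu r}).
\end{align}
To bound the variance, we expand it as a sum of covariances of the products $\eta_i\eta_j$. Disjoint pairs of indices contribute at most zero. For overlapping pairs, we bound the covariance by the average of the two variances. The ordered pairs that meet a given pair have total $a$-weight at most $4$. Also, $\Var(\eta_i\eta_j)\le\Var\eta_i+\Var\eta_j$, because the variance of an indicator is half the probability that two independent copies of it differ. Therefore,
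\begin{align}\label{eq:var}
\Var b(\pi_rT)&\le4\sum_{i,j}a_{ij}(\Var\eta_i+\Var\eta_j)\notag\\
&=8V\le8\,\E b(\pi_rT).
\end{align}

Now, we set $\theta=1+\alpha$. Using the same permutations for all sets $T$, we define the random set functions
\begin{align}
B(T)&=\int_0^\infty\theta e^{-\theta r}b(\pi_rT)\,dr,\\
Y(T)&=|T|+B(T)=\int_0^\infty\theta e^{-\theta r}h(\pi_rT)\,dr.
\end{align}
For every realization, $Y$ inherits the properties of $h$: it is submodular, its increments lie in $[0,2]$, and $|T|\le Y(T)\le2|T|$. By \eqref{eq:root}, we have $\int_0^\infty\theta e^{-\theta r}(1-e^{-2\mu r})\,dr=\alpha$. The variance of an average of random variables is at most the average of their variances. Thus, \eqref{eq:mean} and \eqref{eq:var} give
\begin{align}\label{eq:B}
\E B(T)\ge\alpha|T|\Bigl(1-\frac{|T|}n\Bigr),\quad\Var B(T)\le8\,\E B(T).
\end{align}
Our two test functions are
\begin{align}
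F(S)=\E Y(S),\qquad H(S)=\E\ln Y(S).
\end{align}
They satisfy $k\le F\le2k$ and $0\le H\le\ln(2k)$.

We compute their drifts at a fixed set $S$, and write $Y=Y(S)$ and $h=h(S)$. Let $\psi$ be either the identity or the logarithm, and let $W(\cdot)=\E\psi(Y(\cdot))$. Define
\begin{align}
Y_t=e^{\theta t}\int_t^\infty\theta e^{-\theta r}h(\pi_rS)\,dr.
\end{align}
By the Markov property, $\E\psi(Y_t)=(e^{tG_m}W)(S)$. The path $Y_t$ stays in $[k,2k]$, is Lipschitz with a deterministic constant, and almost surely has right derivative $\theta(Y-h)$ at $t=0$. Dominated convergence gives
\begin{align}\label{eq:mobdrift}
G_mW(S)=\E\bigl[\psi'(Y)\,\theta(Y-h)\bigr].
\end{align}
This identity holds however large the exchange rates are.

Next, we consider gossip. The matrix $(a_{ij})$ is doubly stochastic. By Birkhoff's theorem, there is a random permutation $\sigma$ with $\Prob(\sigma(i)=j)=a_{ij}$, which we take to be independent of $\pi$. Let $T=S\cup\sigma^{-1}(S)$. A position $i\notin S$ belongs to $T$ with probability $u_i$. Hence, $\E|T|=h$, and always $k\le|T|\le2k$. Define
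\begin{align}
Z=\E[B(T)\mid\pi],\qquad z=\E Z,
\end{align}
and let $\delta_i=Y(S\cup\{i\})-Y\in[0,2]$. Monotonicity and submodularity give $0\le Y(T)-Y\le\sum_{i\in T\setminus S}\delta_i$. We average over $\sigma$ to obtain
\begin{align}\label{eq:submod}
0\le h+Z-Y\le\sum_{i\notin S}u_i\delta_i.
\end{align}
The left inequality says that $B(S)\le b+Z$. Using this, and averaging \eqref{eq:B} over $\sigma$, we get
\begin{gather}
z\ge\alpha h\Bigl(1-\frac{2k}n\Bigr),\label{eq:z}\\
\Var Z\le8z,\qquad\Var Y\le8(z+b).\label{eq:zvar}
\end{gather}

For the linear test function, \eqref{eq:mobdrift}, \eqref{eq:submod} and \eqref{eq:z} give
\begin{align}
GF&\ge\theta(F-h)+h+z-F\label{eq:Fgeneral}\\
&=\alpha F+z-\alpha h\ \ge\ \alpha k-\frac{4\alpha k^2}n.\label{eq:Fdrift}
\end{align}
For the logarithmic test function, we use $\ln(1+\delta_i/Y)\ge\delta_i/Y-2/k^2$. Then, \eqref{eq:mobdrift} and \eqref{eq:submod} give
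\begin{align}
GH&\ge\E\frac{\theta(Y-h)+h+Z-Y}{Y}-\frac{2b}{k^2}\notag\\
&=\alpha+\E\frac{Z-\alpha h}{Y}-\frac{2b}{k^2}.\label{eq:Hfirst}
\end{align}
It remains to control the correlation between $Z$ and $Y$. Let $s=\alpha h/\max(z,\alpha h)\in(0,1]$, so that $sz=\min(z,\alpha h)$. Since $Z\ge0$,
\begin{align}\label{eq:split}
\E\frac{Z-\alpha h}{Y}\ge(sz-\alpha h)\,\E\frac1Y+s\Cov\Bigl(Z,\frac1Y\Bigr).
\end{align}
By \eqref{eq:z}, $Y\ge k$ and $h\le2k$, the first term is at least $-4\alpha k/n$. The map $y\mapsto1/y$ has Lipschitz constant $k^{-2}$ on $[k,\infty)$, so $\Var(1/Y)\le k^{-4}\Var Y$. By the Cauchy--Schwarz inequality and \eqref{eq:zvar}, the absolute value of the second term is at most
\begin{align}
\frac{8s(z+b)}{k^2}\le\frac{8(\alpha h+b)}{k^2}\le\frac{16\alpha}k+\frac{8b}{k^2}.
\end{align}
Substituting in \eqref{eq:Hfirst}, we arrive at
\begin{align}\label{eq:Hdrift}
GH\ge\alpha-\frac{4\alpha k}n-\frac{16\alpha}k-\frac{10b}{k^2}.
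\end{align}

Finally, we integrate the two drift bounds. Since $|S_{\tau_l}|\le l$ and $\langle k\rangle=n$, \eqref{eq:dynkin} and \eqref{eq:Fdrift} give
\begin{align}
\alpha\langle k\one_{k<l}\rangle\le2l+\frac{4\alpha l}{n}\langle k\rangle\le6l.
\end{align}
For $2^q\le k<2^{q+1}$, we have $1/k\le4^{-q}k$. Therefore,
\begin{align}\label{eq:inverse}
\alpha\Bigl\langle\frac1k\Bigr\rangle\le\sum_{q\ge0}4^{-q}\cdot6\cdot2^{q+1}=24.
\end{align}
We now choose $l=\lceil n\alpha\rceil\le1+n\alpha$. From \eqref{eq:dynkin}, \eqref{eq:Hdrift}, \eqref{eq:inverse} and \eqref{eq:levels},
\begin{align}
\alpha\langle\one_{k<l}\rangle\le\ln(2l)+4+16\cdot24+\frac{10\pi^2}6.
\end{align}
The remaining time is $\langle\one_{k\ge l}\rangle\le\langle k\rangle/l\le1/\alpha$. We add the two parts, use \eqref{eq:age} and recall \eqref{eq:lower}. This proves the following result.

\begin{theorem}\label{thm:general}
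In every balanced network with uniform source rates and arbitrary exchange rates, every position $j$ satisfies
\begin{align}\label{eq:thmlower}
v_j\ge\frac{\lambda_e}{\lambda}\ln(n+1).
\end{align}
If the gap $\mu$ is positive and $\alpha$ is given by \eqref{eq:alpha}, then also
\begin{align}\label{eq:thmupper}
v_j\le\frac{\lambda_e}{\lambda}\cdot\frac{\ln(1+n\alpha)+407}{\alpha}.
\end{align}
\end{theorem}

\section{Disconnected Network with Full Mobility}\label{sec:pairs}
In this section, we obtain a matching lower bound for the disconnected network, and reduce the error from $O(1/\alpha)$ to $O(1)$. Let $c=1/f(n)=\mu/n$.

Here, $b(S)$ is the number of \emph{singles}, i.e., positions in $S$ whose partners are outside $S$. There are $k-b$ positions in pairs contained in $S$, and $n-k-b$ positions in pairs disjoint from $S$. Gossip completes a single. An exchange changes $b$ only if it moves a member of a full pair to an empty pair, or moves one single next to another. Hence, the transitions of $(k,b)$ are
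\begin{align}\label{eq:transitions}
\begin{array}{ll}
(k+1,b-1)&\text{at rate }b,\\
(k,b+2)&\text{at rate }c(k-b)(n-k-b),\\
(k,b-2)&\text{at rate }c\,b(b-1).
\end{array}
\end{align}
We define
\begin{align}
\beta=\frac{\alpha}{2\mu}=\frac{1-\alpha}{1+\alpha}\in(0,1),\qquad x=k+\beta b,
\end{align}
where the two forms of $\beta$ agree by \eqref{eq:root}. The three transitions change $x$ by $1-\beta$, $2\beta$ and $-2\beta$, respectively. We have $2\beta c=\alpha/n$ and $1-\beta=\alpha(1+\beta)\le2\alpha$, and thus
\begin{align}\label{eq:eigen}
(1-\beta)b+\alpha(k-b)=\alpha x.
\end{align}
It follows that $Gx=\alpha x-\frac\alpha n(k^2-b)\le2\alpha k$. By \eqref{eq:dynkin} and \eqref{eq:age},
\begin{align}\label{eq:EK}
\E K\le\E x(S_\tau)\le2+2n\alpha.
\end{align}

Next, we build an approximate solution of \eqref{eq:shs}. With $\rho=n\alpha/(n\alpha+2)$, let
\begin{align}
\phi(x)=n(1-\rho)\sum_{q\ge0}\frac{\rho^q}{x+2q},\qquad x\ge1,
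\end{align}
and write $D_s=(\phi(x)-\phi(x+s))/s$. Shifting the index of summation, and summing the series at $x=2$, we get
\begin{align}\label{eq:phi}
\alpha D_2+\frac{\phi(x)}n=\frac1x,\qquad\phi(2)=\frac1\alpha\ln\Bigl(1+\frac{n\alpha}2\Bigr).
\end{align}
The functions $\phi$, $-\phi'$ and $\phi''$ are positive and decreasing. We have $n(1-\rho)\le2/\alpha$. Comparison with integrals gives $\sum_q(x+2q)^{-2}\le3/(2x)$ and $\sum_q(x+2q)^{-3}\le5/(4x^2)$. Hence,
\begin{gather}
\alpha|\phi'(x)|\le\frac3x,\qquad\alpha\phi''(x)\le\frac5{x^2},\label{eq:derivs}\\
\frac{\phi(x)}n\le\sqrt{\frac{3}{(n\alpha+2)x}},\label{eq:phibound}
\end{gather}
where \eqref{eq:phibound} uses the Cauchy--Schwarz inequality and $(1-\rho)^2/(1-\rho^2)\le1-\rho$. Since $D_s=\int_0^1|\phi'(x+st)|\,dt$, we also have
\begin{align}\label{eq:secant}
0\le D_s-D_2\le\frac{2-s}2\,\phi''(x),\qquad0<s\le2.
\end{align}

We apply the generator to $W(S)=\phi(x(S))$. By \eqref{eq:transitions},
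\begin{align}
-GW={}&(1-\beta)bD_{1-\beta}+\frac\alpha n(k-b)(n-k-b)D_{2\beta}\notag\\
&-\frac\alpha nb(b-1)D_{-2\beta}.
\end{align}
The last term is present only if $b\ge2$, in which case $x-2\beta\ge k$. Thus, every difference quotient that occurs lies in $[0,|\phi'(k)|]$. Using \eqref{eq:eigen} and \eqref{eq:phi}, we obtain the exact identity
\begin{align}\label{eq:residual}
\frac knW-GW=1+R_1-R_2-R_3,
\end{align}
with the nonnegative remainders
\begin{align}
R_1&=(1-\beta)b(D_{1-\beta}-D_2)\notag\\
&\quad+\alpha(k-b)(D_{2\beta}-D_2),\\
R_2&=\frac\alpha n\bigl((k^2-b^2)D_{2\beta}+b(b-1)D_{-2\beta}\bigr),\\
R_3&=\frac{\beta b}n\,\phi(x).
\end{align}
Initially, $x=1+\beta$. Hence, \eqref{eq:green} and \eqref{eq:age} give
\begin{align}\label{eq:exact}
w(\{j\})=\phi(1+\beta)-\langle R_1\rangle+\langle R_2\rangle+\langle R_3\rangle.
\end{align}

We bound the four terms in turn. From \eqref{eq:derivs} and $1-\beta\le2\alpha$,
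\begin{align}
0\le\phi(1+\beta)-\phi(2)\le6.
\end{align}
From \eqref{eq:secant} and \eqref{eq:derivs},
\begin{align}
R_1\le(1-\beta)(b+\alpha k)\,\phi''(k)\le10\Bigl(\frac b{k^2}+\frac\alpha k\Bigr).
\end{align}
The network is balanced, so \eqref{eq:inverse} applies. With \eqref{eq:levels}, it gives $\langle R_1\rangle\le10(\pi^2/6+24)<257$. Next, $R_2\le\frac\alpha nk^2|\phi'(k)|\le3k/n$, so that $\langle R_2\rangle\le3$. Lastly, $R_3\le b\,\phi(k)/n$. We use \eqref{eq:levels}, \eqref{eq:phibound}, Jensen's inequality and \eqref{eq:EK} to get
\begin{align}
\langle R_3\rangle&\le\E\sum_{q=1}^{K-1}\sqrt{\frac3{(n\alpha+2)q}}\notag\\
&\le2\sqrt{\frac{3\,\E[K-1]}{n\alpha+2}}\le2\sqrt6<5.
\end{align}
Substituting these bounds in \eqref{eq:exact} proves our second result.

\begin{theorem}\label{thm:pairs}
Consider the disconnected network with uniform source rates and full mobility, for any even $n$ and any $f(n)>0$. Let $\alpha$ be given by \eqref{eq:alpha} with $\mu=n/f(n)$. Then, every position $j$ satisfies
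\begin{align}
-257\le\frac{\lambda}{\lambda_e}v_j-\frac1\alpha\ln\Bigl(1+\frac{n\alpha}2\Bigr)\le14.
\end{align}
\end{theorem}

We have not tried to optimize the constants in either theorem.

\section{Discussion}

\begin{remark}
Theorem~\ref{thm:pairs} covers every mobility regime of the disconnected network. By \eqref{eq:root}, as $n\to\infty$,
\begin{align}
\frac{\lambda}{\lambda_e}v_j\sim
\begin{cases}
\ln n,&f(n)=o(n),\\[2pt]
\alpha^{-1}\ln n,&f(n)=\Theta(n),\\[2pt]
\dfrac{f(n)}{2n}\ln\Bigl(1+\dfrac{n^2}{f(n)}\Bigr),&f(n)=\omega(n).
\end{cases}
\end{align}
The expression $\alpha^{-1}\ln(1+n\alpha/2)$ decreases in $\alpha$. It follows that the age is $\Theta(\log n)$ if and only if $f(n)=O(n)$, which proves the scaling observed in the simulations of \cite{SU}. The age is $O(\sqrt n)$ up to $f(n)$ of order $n^{3/2}/\log n$, and it is $o(n)$ if and only if $f(n)=o(n^2)$.
\end{remark}

\begin{remark}
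For even $n$ and $\mu>0$, let $v^*(n,\mu)$ be the supremum of $v_j$ over all positions of all balanced networks with gap $\mu$. The two theorems give
\begin{align}
v^*(n,\mu)=\frac{\lambda_e}{\lambda}\cdot\frac{\ln(1+n\alpha)+O(1)}{\alpha},
\end{align}
with an absolute implied constant. As $n\to\infty$ with $n\mu\to\infty$, the disconnected network with full mobility attains this value up to a factor $1+o(1)$. So the factor $1/\alpha$ in \eqref{eq:thmupper} cannot be improved.

Theorem~\ref{thm:general} also shows that full mobility is not needed. If exchanges occur at rate $\lambda$ along the edges of a bounded-degree expander, then every balanced network has age $\Theta(\log n)$. If $\mu=\Omega(\log n)$, then every balanced network has age $\frac{\lambda_e}{\lambda}(\ln n+O(1))$, as the fully connected network does.
\end{remark}

\begin{remark}
By \eqref{eq:thmlower}, the bound $O(f(n))$ in \cite{SU} is false when $f(n)=o(\log n)$. In particular, no exchange rate gives constant age. The discrepancy comes from the exchanges that reunite two singles. Their rate $2\lambda/f(n)$ appears in both the numerator and the denominator of \cite[eq.~(55)]{SU}, but remains only in the denominator when that recursion is solved. It then acts as an additional update from the source. The recursion \eqref{eq:shs}, which is all that we use from \cite{SU}, is not affected.
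\end{remark}

\begin{remark}\label{rem:star}
The upper bound \eqref{eq:thmupper} fails if we fix only the sending rates. Consider a star in which every position divides its rate $\lambda$ equally among its neighbors, under full mobility. The identity $w(\{j\})=\E\tau$ does not use balance. While $S_t$ is a single leaf, it grows at rate $1/(n-1)$, moves to the center at rate $\mu/n$, and is stopped at rate $1/n$. Hence, a leaf has $w(\{j\})\ge(n-1)/(2+\mu)$, which is linear in $n$ for fixed $\mu$.
\end{remark}

\begin{remark}
When exchanges are local, the gap is small and \eqref{eq:thmupper} need not be tight, but the same test function still applies. Fix $d\ge1$, let the positions form a $d$-dimensional torus of side $n^{1/d}$, and let lattice neighbors exchange at rate $\lambda$. Then, every balanced network has $v_j=O(n^{1/(d+1)})$. Thus, exchanges along a ring already give square root scaling.

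To prove this, we take $\theta=1$ in the definition of $B$. The derivation of \eqref{eq:Fgeneral} is valid for any $\theta>0$, and now gives $GF\ge z$. The first inequality in \eqref{eq:mean} and $\|\Delta\|\le4d$ give
\begin{align}
\E B(T)\ge\one_T^\top2\Delta(I+2\Delta)^{-1}\one_T\ge\frac{2\,\one_T^\top\Delta\one_T}{1+8d}.
\end{align}
Here, $\one_T^\top\Delta\one_T$ counts the lattice edges leaving $T$. For $|T|\le n/2$, this count is at least a constant times $|T|^{1-1/d}$ \cite{BL}. Therefore, $GF=\Omega(k^{1-1/d})$ for $k\le n/4$. For $l\le n/4$, \eqref{eq:dynkin} then gives $\langle\one_{l/2\le k<l}\rangle=O(l^{1/d})$. Summing over powers of two, we get $\E\tau=O(l^{1/d})+n/l$, and we choose $l$ of order $n^{d/(d+1)}$.

This order is exact if gossip is also confined to lattice neighbors. The chain can then reach lattice distance $q$ by time $t$ only through $q$ successive events along a lattice path. The expected number of such sequences is at most $((2d+1)t)^q/q!$. Hence, $\E|S_t|=O((1+t)^d)$ and $\Prob(\tau\le t)=O((1+t)^{d+1}/n)$, which gives $\E\tau=\Omega(n^{1/(d+1)})$.
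\end{remark}

\end{document}
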